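# STRONG CONVERGENCE FOR SEMI-COMPACT ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS WITH UNKNOWN CONSTANTS: THE THRESHOLD π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex set with nonempty interior in a separable infinite-dimensional Hilbert space. We ask what a method must know about the constants $k_n$ in order to approximate, from values of the mapping, a fixed point of every semi-compact, uniformly $L$-Lipschitzian, asymptotically quasi-nonexpansive self-mapping of $C$. If $L<\pi/2$, it needs to know nothing about them, and it can converge strongly to the nearest fixed point. If $L>\pi/2$, no such uninformed method converges even weakly, and randomization does not help. More precisely, for $L>\pi/2$ a Borel condition on the nonincreasing sequence $\{k_n\}$ suffices if and only if it implies an eventual bound by one fixed sequence tending to $1$. As an application, we obtain a class of mappings whose fixed points can be approximated weakly, but by no method strongly. The case $L=\pi/2$ is left open.

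*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Asymptotically quasi-nonexpansive mapping, uniformly Lipschitzian mapping, semi-compactness, hybrid method, variational inequality.

## 1. Introduction and preliminaries

Throughout, $H$ is a separable real Hilbert space and $C$ is a nonempty bounded closed convex subset of $H$. We write $P_D$ for the projection onto a closed convex set $D$, and $F(S)$ for the fixed point set of $S:C\to C$.

For $L\ge1$, the mapping $S$ is *uniformly $L$-Lipschitzian* if every iterate $S^n$ is $L$-Lipschitz. It is *asymptotically quasi-nonexpansive* if $F(S)\ne\emptyset$ and, for some $k_n\ge1$ with $k_n\to1$,
$$\|S^nx-q\|\le k_n\|x-q\|\qquad(x\in C,\ q\in F(S),\ n\ge1).\tag{1.1}$$
The sequence $\{k_n\}$ can be taken nonincreasing, and we then call it a *rate*. If such a mapping is continuous, it is well known that $F(S)$ is closed and convex.

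We call $S$ *semi-compact* if every sequence with $x_n-Sx_n\to0$ has a norm convergent subsequence. We say that $I-S$ is *demiclosed at zero* if all weak cluster points of such sequences lie in $F(S)$. For continuous $S$, the first property implies the second.

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Then $P_C(I-\alpha A)$ is nonexpansive, and its fixed point set is
$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0\text{ for all }v\in C\}.$$

Convergence theorems in this area usually use the constants $k_n$ in one of two ways. Theorems on Mann and Ishikawa iterations, following Schu [16] and Liu [12], assume $\sum(k_n-1)<\infty$. Kim and Xu [10] avoided this assumption for asymptotically nonexpansive mappings by inserting a tolerance proportional to $(k_n^2-1)(\operatorname{diam}C)^2$ into the hybrid method of Nakajo and Takahashi [14]. He, Xu and He [7] used the same tolerance to approximate $P_{F(S)\cap VI(C,A)}x_0$ when $S$ is semi-compact, uniformly Lipschitzian and asymptotically quasi-nonexpansive. These hybrid theorems allow every rate, but the rate must be supplied to the algorithm.

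It is natural to ask whether $k_n\to1$ is enough by itself. For an asymptotically nonexpansive mapping it is enough for weak convergence, by the ergodic theorem of Hirano and Takahashi [8].

In this paper we answer the question for the class of mappings in [7], for every $L\ne\pi/2$. Below $\pi/2$, fixed points can be approximated with no information on the rate. Above $\pi/2$, on sets with interior in infinite dimensions, some information is indispensable for every method, and we characterize the Borel conditions on the rate that suffice. We then use the same construction to separate weak from strong approximability.

A *method* is a sequence of rules. The $n$th rule selects a query $q_n\in C$ and an output $x_n\in H$ from the earlier answers $Sq_0,\dots,Sq_{n-1}$. The rules are arbitrary. They may depend on $C$, on $L$ and on all other stated data, but they have no other access to $S$. Any scheme that evaluates finitely many powers of $S$ per step is a method, after outputs are repeated. In a *randomized method* the rules also depend on a random seed, and are jointly measurable.

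For a set $\mathcal K$ of rates, let $\mathcal S(L,\mathcal K)$ be the class of semi-compact, uniformly $L$-Lipschitzian mappings $S:C\to C$ that have a fixed point and satisfy (1.1) with some rate in $\mathcal K$. We call $\mathcal K$ *dominated* if there is a sequence $\ell_n\to1$ such that each $\{k_n\}\in\mathcal K$ satisfies $k_n\le\ell_n$ for all large $n$. By a diagonal argument, a countable union of dominated sets is dominated. A subset of $\mathbb R^{\mathbb N}$ is *analytic* if it is a continuous image of a complete separable metric space. Every Borel set is analytic.

**Lemma 1.1.** (Benyamini and Sternfeld [5]) *In an infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

The constant $\pi/2$ comes from the existence problem for uniformly Lipschitzian mappings. Lifshitz [11] proved existence for $L<\sqrt2$, and Baillon [1] gave a counterexample with $L=\pi/2$. The exact existence threshold is the subject of the recent preprints [13, 17]. The next lemma belongs to this circle of ideas, and we claim no priority for it. We prove it because we need the distance estimate.

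**Lemma 1.2.** *For $1\le L<\pi/2$ there is a constant $c_L$ with the following property. If $S:C\to C$ is uniformly $L$-Lipschitzian and $I-S$ is demiclosed at zero, then every $x\in C$ lies within $c_L\sup_n\|S^nx-x\|$ of a fixed point.*

*Proof.* Choose $\theta<1$ and $\eta>0$ with $0<\beta:=L(1+\eta)/\theta<\pi/2$. Let $\mu$ be a Banach limit. The form $\mu_n\langle a_n,b_n\rangle$ on bounded $H$-valued sequences defines, after passing to the quotient and completing, a Hilbert space on which the shift $\sigma$ is an isometry. By the mean ergodic theorem, $M_N=N^{-1}\sum_{m<N}\sigma^m$ converges strongly to the projection $\Pi$ onto the invariant vectors. Put
$$\Phi(y)=(I-\Pi)(S^ny)_n,\qquad D(y)=\sup_{n\ge0}\|S^ny-x\|.$$
Both mappings are $L$-Lipschitz. Moreover, $\Phi(Sy)=\sigma\Phi(y)$ and $D(Sy)\le D(y)$.

We claim that if $v=\|\Phi(y)\|>0$, then some $y'\in C$ satisfies
$$\|\Phi(y')\|<\theta v,\qquad D(y')\le D(y)+\pi Lv.\tag{1.2}$$
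Choose $N$ with $\|M_N\Phi(y)\|<v\cos\beta$. For $a=(S^ny)_n$ we have
$$\mu_n\Big(\frac1N\sum_{m<N}\|a_{n+m}-(M_Na)_n\|^2\Big)=\|a\|^2-\|M_Na\|^2\le v^2.$$
Hence, for some $n$, the points $y_m=S^{n+m}y$ $(m<N)$ and their mean $z$ satisfy $N^{-1}\sum_m\|y_m-z\|^2\le(1+\eta)^2v^2$.

At least one segment $[z,y_m]$ has length at most $\pi v$. If (1.2) fails, then $\|\Phi\|\ge\theta v$ on every such segment. For every $m$, the angle between $\Phi(z)$ and $\Phi(y_m)$ is therefore at most $\min\{\pi,L\|y_m-z\|/(\theta v)\}$. The function $\tau\mapsto\cos\min\{\sqrt\tau,\pi\}$ is convex and nonincreasing, so the mean cosine of these angles is at least $\cos\beta$. But $\|\Phi(y_m)\|=v$, so this mean is at most $\|M_N\Phi(y)\|/v<\cos\beta$. This proves the claim.

Since $\|\Phi(x)\|\le D(x)$, iteration of (1.2) gives points $y$ with $\|\Phi(y)\|$ arbitrarily small and $D(y)\le c_LD(x)$, where $c_L=1+\pi L/(1-\theta)$. Also $\mu_n\|S^{n+1}y-S^ny\|^2\le4\|\Phi(y)\|^2$. So the ball of radius $c_LD(x)$ about $x$ contains points of arbitrarily small displacement. Demiclosedness gives a fixed point in this ball. □

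Baillon's mapping has approximate fixed points and is not semi-compact. The next two lemmas remove this defect at an arbitrarily small cost in the constant.

**Lemma 1.3.** *Let $Q$ be a self-adjoint operator on a real Hilbert space $Y$ with $\|Q\|\le1$. There is a $(\pi/2)$-Lipschitz mapping $x\mapsto(p,h)$ of $Y$ into $Y\oplus\mathbb R$ such that*
$$\langle Qp,p\rangle+h^2\ge0,\qquad\|p-x\|\le h,\qquad h^2\le\max\{0,-\langle Qx,x\rangle\}.$$

*Proof.* For $0<\varphi<\pi/2$ put
$$c=\cos\varphi,\quad g=\frac{\varphi}{\sin\varphi},\quad\nu=1-\frac{2g}\pi,\quad\gamma=1-\frac2\pi(c+\varphi\sin\varphi),\quad a=\frac\gamma{\nu c}.$$
From $\sin\varphi\le\varphi\le2\sin\varphi/(1+c)$ we get $\sin\varphi/(1+c)^2\le g'\le\sin\varphi$. Integration over $[\varphi,\pi/2]$ gives
$$\frac c{1+c}\le\frac\pi2-g\le c.\tag{1.3}$$
Since $\varphi\sin\varphi=g(1-c^2)$, we have
$$g-a=(1-gc)\Big(\frac1{\pi/2-g}-\frac1c\Big),$$
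and the last factor lies in $[0,1]$ by (1.3). The relations $gc\ge c\ge1-\varphi^2/2$ and $g^2=\varphi^2+g^2c^2$ give $(1-gc)^2\le g^2-1$. Thus $(g-a)^2\le g^2-1$, that is,
$$1+a^2\le2ag.\tag{1.4}$$
In particular $a>0$.

Outside $\Omega=\{x:\langle Qx,x\rangle<0\}$ put $(p,h)=(x,0)$. For $x\in\Omega$ put
$$p=(I-\nu Q)^{-1}x,\qquad h=\|Qp\|\cot\varphi,$$
where $\varphi$ is chosen so that $\langle Qp,p\rangle+h^2=0$. To justify this choice, note that the left side is the integral of $\lambda(1+\lambda\cot^2\varphi)/(1-\nu\lambda)^2$ against the spectral measure of $x$. It tends to $+\infty$ as $\varphi\to0$, and to $\langle Qx,x\rangle<0$ as $\varphi\to\pi/2$. The $\varphi$-derivative of the integrand is
$$-\frac{2\lambda^2}{(1-\nu\lambda)^3}\Big[(1-\nu\lambda)\cot\varphi\,(1+\cot^2\varphi)+\frac{2g'}\pi(1+\lambda\cot^2\varphi)\Big].$$
The bracket is at least $(2/\pi)\cot^2\varphi$, because $1-\nu\lambda\ge2/\pi$ and $0\le g'\le1$. So the root is unique and depends smoothly on $x$.

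Since $\lambda/(1-\nu\lambda)^2\ge\lambda$, we have $h^2\le-\langle Qx,x\rangle$. By (1.3), $\|p-x\|=\nu h\tan\varphi\le h$. Hence the mapping is continuous on $Y$, and it remains to bound its derivative on $\Omega$.

Write $Qp=r\sin\varphi\,\omega$ and $h=rc$, with $r>0$ and $\|\omega\|=1$. Put $z=(I-Q)p$. Then
$$p=z+r\sin\varphi\,\omega,\qquad x=z+\tfrac2\pi r\varphi\,\omega.$$
Differentiate along a curve in $\Omega$. Since $\langle Qp,\dot p\rangle+h\dot h=0$, we can write
$$\dot p=\xi c\,\omega+w,\qquad\dot h=-\xi\sin\varphi,\qquad\dot z=\eta\omega+\zeta,\qquad w,\zeta\perp\omega.$$
Comparing components gives $\dot r=-\eta\sin\varphi$, $r\dot\varphi=\xi-\eta c$ and $r\sin\varphi\,\dot\omega=w-\zeta$. Therefore
$$\dot x=\big(\tfrac2\pi\xi+\gamma\eta\big)\omega+\tfrac2\pi gw+\nu\zeta.$$
Now $\langle\dot z,\dot p\rangle\ge0$, because $Q\le I$. With (1.4), this yields
$$\begin{aligned}\langle\dot x,\xi\omega+aw\rangle&=\tfrac2\pi(\xi^2+ag\|w\|^2)+a\nu\langle\dot z,\dot p\rangle\\&\ge\tfrac2\pi(\xi^2+\|w\|^2)^{1/2}(\xi^2+a^2\|w\|^2)^{1/2}.\end{aligned}$$
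As $\|\dot p\|^2+\dot h^2=\xi^2+\|w\|^2$, we conclude that $\|(\dot p,\dot h)\|\le\frac\pi2\|\dot x\|$. □

**Lemma 1.4.** *For every $L_0>\pi/2$ there are a separable Hilbert space $Y$, a subset $M$ of its unit sphere and an $L_0$-Lipschitz mapping $T:Y\to M$ such that $T|_M$ is isometric, $Ty=T(y/\|y\|)$ for $\|y\|\ge1$, and $\inf_{y\in M}\|y-Ty\|>0$.*

*Proof.* We choose a small $\delta>0$, then a sufficiently small $\kappa\in(0,\delta^2)$, and then a sufficiently large integer $N\ge1/\kappa$.

Let $R$ be a $K$-Lipschitz retraction of the unit ball of $\ell^2$ onto its sphere. Put
$$f(\tau)=\min\{1,(1+(\kappa/K)\log\tau)_+\},\qquad E(v)=R\big(f(\|v\|)v/\|v\|\big),\qquad E(0)=R(0).$$
Then $E$ is Lipschitz, $\|E(v)\|=1$, $\langle E(v),v\rangle\ge-1$ and $\|E(\tau v)-E(v)\|\le\kappa|\log\tau|$. Define $\Lambda(h,v)=hE(v/h)$ for $h>0$, and $\Lambda(0,v)=0$. This mapping is $(1+\kappa)$-Lipschitz in $h$ and $\operatorname{Lip}(E)$-Lipschitz in $v$. It satisfies
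$$\|\Lambda(h,v)\|=h,\qquad\langle\Lambda(h,v),v\rangle\ge-h^2.\tag{1.5}$$

Let $Y=\ell^2(\mathbb N;\ell^2)$. Let $U$ be the right shift, and let $\iota$ insert a vector as the first coordinate. Put
$$W=\frac1N\sum_{j=0}^{N-1}U^{2j},\qquad Q=(1-\kappa)I-W^*W,\qquad G=-\iota^*W^*WU.$$
Then $-\kappa I\le Q\le I$, $\|G\|\le N^{-1/2}$, and
$$\langle Q(Up+\iota v),Up+\iota v\rangle=\langle Qp,p\rangle+(1-\kappa-1/N)\|v\|^2+2\langle Gp,v\rangle.\tag{1.6}$$
Let $M=\{y:\|y\|=1,\ \langle Qy,y\rangle\ge0\}$. By (1.6), $UM\subset M$. For $y\in M$,
$$\kappa/2\le\|y-Wy\|\le N\|y-U^2y\|.\tag{1.7}$$

For $\|x\|=1$, take $(p,h)$ from Lemma 1.3 and put
$$T_1x=Up+\iota\Lambda\big((1+\delta)h,\,Gp/\kappa\big).$$
By (1.5) and (1.6),
$$\langle QT_1x,T_1x\rangle\ge\langle Qp,p\rangle+(1-4\kappa)(1+\delta)^2h^2\ge0.$$
Also $\|T_1x\|\ge\|p\|\ge1-\sqrt\kappa$. Thus $T_2x=T_1x/\|T_1x\|$ maps the sphere into $M$ and equals $U$ on $M$. Once $\operatorname{Lip}(E)/(\kappa\sqrt N)\le\delta$, its Lipschitz constant is at most $\pi/2+O(\delta)$.

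Let $\psi$ be piecewise linear with $\psi(0)=0$, $\psi(1-\delta)=\pi/2-\delta$ and $\psi=\pi/2$ on $[1,\infty)$. For a unit vector $e\in\ell^2$, define the following variant of Baillon's mapping:
$$By=\sin\psi(\|y\|)\,\frac{Uy}{\|y\|}+\cos\psi(\|y\|)\,\iota e,\qquad B0=\iota e.$$
Its radial and tangential stretchings are $\psi'$ and $\sin\psi(\|y\|)/\|y\|$. So it is locally $\frac{\pi/2}{1-\delta}$-Lipschitz for $\|y\|<1-\delta$, and locally $\frac1{1-\delta}$-Lipschitz for $\|y\|>1-\delta$. In the first region, (1.6) gives
$$\langle QBy,By\rangle\ge-\kappa+(1-2\kappa)\sin^2\delta-2N^{-1/2}\ge0,$$
so $T_2B=UB$ there. Hence the continuous mapping $T=T_2B$ is locally $(\pi/2+O(\delta))$-Lipschitz in both regions, and therefore globally. Finally $T=U^2$ on $M$, and (1.7) completes the proof. □

## 2. The convergence theorem

We now prove the main result. Its negative part uses the resisting-oracle idea of Nemirovsky and Yudin [15], together with an argument for analytic sets in the manner of Kechris [9].

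**Theorem 2.1.** *Let $C$ be a bounded closed convex set with nonempty interior in a separable infinite-dimensional real Hilbert space, and let $\mathcal K$ be a set of rates.*

(i) *If $1\le L<\pi/2$, then for every $x_0\in C$ there is a method, independent of $\mathcal K$, that converges strongly to $P_{F(S)}x_0$ for all $S\in\mathcal S(L,\mathcal K)$.*

(ii) *If $L>\pi/2$ and $\mathcal K$ is analytic, then the following are equivalent.*

(a) *$\mathcal K$ is dominated.*

(b) *For every $x_0\in C$ and every inverse-strongly monotone $A:C\to H$, there is a method that converges strongly to $P_{F(S)\cap VI(C,A)}x_0$ for all $S\in\mathcal S(L,\mathcal K)$ with $F(S)\cap VI(C,A)\ne\emptyset$.*

(c) *There is a deterministic or randomized method that, for each $S\in\mathcal S(L,\mathcal K)$, almost surely converges weakly to a fixed point of $S$.*

*In particular, (c) fails when $L>\pi/2$ and $\mathcal K$ is the set of all rates.*

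*Proof.* Put $\Delta=\operatorname{diam}C$. In Steps 1 and 2, semi-compactness is used only through the demiclosedness of $I-S$.

**Step 1. Proof of (i).** Let $\{v_j\}$ be dense in $C$, and put $p=P_{F(S)}x_0$. Call a pair $(v,l)\in\{v_j\}\times\mathbb N$ *$i$-admissible* if

- (A) $\|S^mv-v\|\le4^{-i}$ for all $m$;
- (B) $\|v_j-Sv_j\|\ge1/l$ whenever $\|v_j-x_0\|<\|v-x_0\|-4^{-i}$.

Such pairs exist. Indeed, if $\|v-p\|\le4^{-i}/3$, then (A) holds and $\|v-x_0\|-4^{-i}<\|p-x_0\|$. Demiclosedness then gives (B) for some $l$.

Suppose $(v,l)$ is $i$-admissible. By (B) and continuity, $\|p-x_0\|\ge\|v-x_0\|-4^{-i}$. By (A) and Lemma 1.2, some $q\in F(S)$ satisfies $\|q-v\|\le c_L4^{-i}$. Then
$$\|q-p\|^2\le\|q-x_0\|^2-\|p-x_0\|^2\le2\Delta(c_L+1)4^{-i}.$$
Hence $\|v-p\|\le K2^{-i}$, where $K=c_L+\sqrt{2\Delta(c_L+1)}$.

Enumerate all pairs. In round $n$, for each $i\le n$, find the first pair that satisfies (A) for $m\le n$ and (B) for $j\le n$. Call its first entry $v_{i,n}$. This takes finitely many evaluations. For fixed $i$, the selected pair is eventually the first $i$-admissible one.

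Output $v_{i,n}$, where $i\le n$ is the largest index such that $\|v_{j,n}-v_{j+1,n}\|\le2K2^{-j}$ for all $j<i$. For fixed $j$ and large $n$ we have $i\ge j$, and the output is within $5K2^{-j}$ of $p$. This proves (i).

**Step 2. (a) implies (b), and (b) implies (c).** We restart a hybrid procedure in each round. Let $\{\ell_n\}$ dominate $\mathcal K$, and put $G=P_C(I-\alpha A)$. In round $n$, choose $m\ge n$ with $(\ell_j^2-1)\Delta^2\le1/(2n^2)$ for $j=m,m+1$.

Start with $D_0=C$, and let $z_i=P_{D_i}x_0$. If $\|z_i-Rz_i\|\le1/n$ for every $R\in\{S^m,S^{m+1},G\}$, output $x_n=z_i$. Otherwise choose a violating $R$ and put
$$D_{i+1}=\{v\in D_i:\|Rz_i-v\|^2\le\|z_i-v\|^2+1/(2n^2)\}.$$
If this set is empty, output $x_0$. If not, then $\|z_{i+1}-z_i\|\ge1/(4n)$ and
$$\|z_{i+1}-x_0\|^2\ge\|z_i-x_0\|^2+\|z_{i+1}-z_i\|^2.$$
So each round terminates.

Let $\Omega=F(S)\cap VI(C,A)$. For large $n$, every $D_i$ contains $\Omega$. Consequently
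$$\|x_n-x_0\|\le\|P_\Omega x_0-x_0\|,\qquad\|x_n-Gx_n\|\le\frac1n,\qquad\|x_n-Sx_n\|\le\frac{1+L}n.$$
Both $I-S$ and $I-G$ are demiclosed at zero, so all weak cluster points lie in $\Omega$. The first inequality then gives $x_n\to P_\Omega x_0$. This proves (b). Taking $A=0$ in (b) gives (c).

It remains to prove that (c) implies (a).

**Step 3. A family of mappings.** Choose $L_0\in(\pi/2,\min\{L,2\})$, and take $T,M,Y$ from Lemma 1.4. Let $0<\varepsilon<1/100$; it will be fixed in Step 4. We carry out two versions of the construction together. Version I, with $E=\mathbb R$, proves the present theorem. Version II, with $E=\ell^2$, is used in Section 3. Let $\{e_j\}$ be the usual basis of $\ell^2$, and let $B_E$ be the closed unit ball of $E$.

After a translation and a dilation, we may assume that $C$ contains the ball of radius $2$ about $0$, and that
$$H=E\oplus\mathbb R\oplus\Big(\bigoplus_{j\ge1}\ell^2\Big)\oplus Y.$$

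For $b\in\{0,1\}^{\mathbb N}$, put $I_0=[0,1]$. Let $I_k$ be the second or the fourth closed fifth of $I_{k-1}$, according to the digit $b_k$. These intervals shrink to a point $s^*$, and $b\mapsto s^*$ is injective. Define $\chi:[0,1]\to[0,1]$ by sending the left and right endpoints of each $I_k$ to those of $I_{k+2}$, interpolating linearly, and setting $\chi(s^*)=s^*$.

The function $\chi$ is strictly increasing, with slopes at most $3/25$. If $s\ne s^*$, then $\chi(s)\ne s^*$, and $\chi(s)$ is determined by finitely many digits of $b$. The function $d(s)=|s-\chi(s)|$ is $1$-Lipschitz, and
$$\tfrac12|s-s^*|\le d(s)\le|s-s^*|,\qquad d(\chi(s))\le\tfrac12d(s).$$

*Data of length* $J\in\{0,1,\dots,\infty\}$ consist of numbers $\rho_j\in(0,1]$ and unit vectors $f_j\in\ell^2$ for $1\le j\le J$, and numbers $\varepsilon_j>0$ for $1\le j\le J+1$, such that
$$\varepsilon_1\le\varepsilon/2,\qquad\varepsilon_{j+1}\le\varepsilon_j\rho_j/2.\tag{2.1}$$
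All remaining $\rho_j,f_j,\varepsilon_j$ are set equal to zero. Put $\tau_j(s)=\varepsilon(\rho_j-d(s))_+$.

Let $\Gamma$ be the set of $u=(t,s,z)$ with $t\in B_E$, $s\in[0,1]$ and $0\le z_j\le2^{-j}$ for $j\ge1$, with the Hilbert metric. Define $\omega_j$ and $\Theta_s$ as follows.

- Version I: $\omega_j=(-1)^j$ and $\Theta_st=t$.
- Version II: $\omega_j=2^jz_je_j$ and $\Theta_st=((1-\tau_j(s))t_j)_j$.

In both versions put
$$\Psi(u)=\big(\Theta_st,\ \chi(s),\ ((1-\tau_j(s))z_j)_j\big),$$
$$R_j(u)=\varepsilon_jz_j(\omega_j-t),\qquad r(u)=\sup\{\varepsilon d(s),\|R_1(u)\|,\|R_2(u)\|,\dots\}.$$
Each $R_j$ is $4\varepsilon_j$-Lipschitz, and $\|R_j\|\le2\varepsilon_jz_j\le\varepsilon_j$. So $r$ is $2\varepsilon$-Lipschitz and $r\le\varepsilon$. The mapping $\Psi$ multiplies $z_j$ and each coordinate of $\omega_j-t$ by factors in $[0,1]$. Hence
$$r(\Psi u)\le r(u).\tag{2.2}$$
Let $\iota(u)=\big(t,s,((2^{-j}-z_j)f_j)_j\big)$.

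Given $x=(t^\circ,s^\circ,w,y)\in H$, define $u=u(x)\in\Gamma$ by $t=P_{B_E}t^\circ$, $s=P_{[0,1]}s^\circ$ and
$$z_j=2^{-j}-P_{[0,2^{-j}]}\big(\langle w_j,f_j\rangle-\varepsilon_j\|w_j-\langle w_j,f_j\rangle f_j\|\big).$$
Here $z_j$ is $\sqrt{1+\varepsilon_j^2}$-Lipschitz in $w_j$, and $z_j=2^{-j}$ for $j>J$. Put
$$h=\max\{\|y\|,\varepsilon d(s)\},\qquad V_j=\big(1-h/\|R_j(u)\|\big)_+R_j(u),$$
with $V_j=0$ if $R_j(u)=0$. Then put
$$\hat t=P_{B_E}\Big(t+2\sum_j\varepsilon_jz_jV_j\Big),\qquad\hat u=(\hat t,s,z).$$
Finally, define
$$Sx=\big(\iota(\Psi\hat u),\ r(\Psi\hat u)\,T(y/r(u))\big),$$
where the last component is $0$ if $r(u)=0$. Since $\|Sx\|<2$, this mapping takes $C$ into $C$.

**Step 4. $S$ is uniformly $L$-Lipschitzian.** The vector $V_j$ is $1$-Lipschitz in each of $R_j$ and $h$. Hence $2\sum_j\varepsilon_jz_jV_j$ is $4\varepsilon$-Lipschitz in $(u,y)$. Its norm is at most $\varepsilon r(u)$. By (2.2), the points $u_n=\Psi^n\hat u$ therefore satisfy
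$$r(u_n)\le(1+\varepsilon)r(u).\tag{2.3}$$

We have $u(Sx)=u_1$, and the last component of $Sx$ has norm $r(u_1)$. So all $V_j$ vanish from the second step on, and
$$S^nx=\big(\iota(u_n),\ r(u_n)\,T^n(y/r(u))\big).\tag{2.4}$$
The products $\prod_{i<n}(1-\tau_j(\chi^is))$ are $2\varepsilon$-Lipschitz in $s$. Thus every $\Psi^n$ is $(1+4\varepsilon)$-Lipschitz.

Let $x'$ be a second point. Let $X_1$ be the distance between the first three components of $x$ and $x'$, and let $X_2=\|y-y'\|$. The preceding estimates give
$$\|\iota(u_n)-\iota(u_n')\|\le\|u_n-u_n'\|\le X_1+O(\varepsilon)\|x-x'\|.$$
Each $T^n$ is $L_0$-Lipschitz, has values of norm one, and is constant along rays outside the unit ball. For $r,r'>0$ this implies
$$\|T^n(y/r)-T^n(y'/r')\|\le L_0(X_2+|r-r'|)/r'.$$
By (2.3), the last components in (2.4) differ by at most
$$|r(u_n)-r(u_n')|+(1+\varepsilon)L_0\big(X_2+|r(u)-r(u')|\big)\le L_0X_2+O(\varepsilon)\|x-x'\|.$$
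This also holds if $r(u)r(u')=0$. The implied constants are absolute, so $\operatorname{Lip}(S^n)\le L_0+O(\varepsilon)$. We fix $\varepsilon$ so that this is at most $L$.

**Step 5. Fixed points and compactness.** Put $w^*=(2^{-j}f_j)_j$. For finite $J$, let $t^J=(-1)^{J+1}$ in Version I and $t^J=e_{J+1}$ in Version II.

Suppose $x^k-Sx^k\to0$. Then $Sx^k-S^2x^k\to0$. We can write
$$Sx^k=(\iota(u^k),r(u^k)y^k),\qquad S^2x^k=(\iota(\Psi u^k),r(\Psi u^k)Ty^k),\qquad y^k\in M.$$
Thus $\Psi u^k-u^k\to0$, and then $r(u^k)\|y^k-Ty^k\|\to0$. By Lemma 1.4, $r(u^k)\to0$.

It follows that $s^k\to s^*$, and so $\tau_j(s^k)\to\varepsilon\rho_j>0$ for $j\le J$. Hence $z_j^k\to0$ for these $j$, and in Version II also $t_j^k\to0$. If $J<\infty$, then $R_{J+1}(u^k)\to0$, so the $E$-components converge to $t^J$. In every case, the last three components of $x^k$ converge in norm to $(s^*,w^*,0)$.

This argument, together with direct substitution, shows that $F(S)$ consists of the points $(t_0,s^*,w^*,0)$ with

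- $t_0=t^J$, if $J<\infty$;
- $t_0\in[-1,1]$, if $J=\infty$ in Version I;
- $t_0=0$, if $J=\infty$ in Version II.

It also shows that $S$ is semi-compact in Version I. In Version II, $I-S$ is demiclosed at zero and the fixed point is unique.

**Step 6. The rate of $S$.** For $j\le J$ put
$$\gamma_{j,n}=\prod_{i=0}^{n-1}\big(1-\varepsilon(\rho_j-2^{-i})_+\big).$$
Let $m_j$ be the first $n$ with $\gamma_{j,n}\le1/2$. It depends only on $\rho_j$ and $\varepsilon$. We show that (1.1) holds with
$$k_n=1+\sup\{\varepsilon_j:j\le J,\ m_j>n\},\qquad\sup\emptyset=0.\tag{2.5}$$

Let $q=(t_0,s^*,w^*,0)\in F(S)$. Put $\delta=2^{-J-1}\varepsilon_{J+1}$ if $J<\infty$, and $\delta=0$ otherwise. Put
$$\lambda=\|t-t_0\|,\qquad a=(\delta\lambda-h)_+,\qquad\Sigma=4\sum_{j\le J}\varepsilon_j^2z_j^2.$$
For finite $J$, the vector $V_{J+1}$ has length $a$ and points from $t$ towards $t_0$. Also $2\delta a\le\lambda$. Hence, in all cases,
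$$\|\hat t-t_0\|\le\lambda-2\delta a+\Sigma.$$
Now $(\lambda-2\delta a)^2\le\lambda^2-2\delta a\lambda$ and $\delta^2\lambda^2\le h^2+2\delta a\lambda$. Since $\lambda\le2$ and $\delta,\Sigma\le\varepsilon$, we obtain
$$(1+\delta^2)\|\hat t-t_0\|^2\le\lambda^2+h^2+5\Sigma.\tag{2.6}$$

Each $\Theta_s$ is nonexpansive and fixes $t_0$. For $j\le J$, the coordinate $z_j$ of $u_n$ is at most $\gamma_{j,n}z_j$. Moreover,
$$r(u_n)^2\le\varepsilon^24^{-n}|s-s^*|^2+\Sigma+\delta^2\|\hat t-t_0\|^2.$$
Combining these facts with (2.4) and (2.6) gives
$$\begin{aligned}\|S^nx-q\|^2\le{}&\|t^\circ-t_0\|^2+\|y\|^2+\big(\varepsilon^2+(1+\varepsilon^2)4^{-n}\big)|s^\circ-s^*|^2\\&+\sum_{j\le J}(\gamma_{j,n}^2+24\varepsilon_j^2)(1+\varepsilon_j^2)\|w_j-w_j^*\|^2.\end{aligned}$$
The coefficient of $|s^\circ-s^*|^2$ is less than $1$. The $j$th coefficient in the sum is always at most $1+\varepsilon_j$, and it is less than $1$ for $n\ge m_j$. This proves (2.5).

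In particular, $S$ satisfies (1.1) with every rate $\{k_n\}$ such that
$$k_{m_j}\ge1+\varepsilon_j\qquad(j\le J).\tag{2.7}$$

**Step 7. What finitely many evaluations reveal.** Call $x$ *blind to stage $j$* if
$$\langle w_j,f_j\rangle\le\varepsilon_j\|w_j-\langle w_j,f_j\rangle f_j\|\quad\text{and}\quad d(\chi(s))\ge\rho_j.$$

Suppose that data of length $J'\le\infty$ extend data of length $J$, and that $x$ is blind to every stage $j$ with $J<j\le J'$. Then the two mappings, formed with the same $b$, agree at $x$. Indeed, for these $j$ we have $z_j=2^{-j}$ and $\tau_j(s)=0$, as with the shorter data. By (2.1),
$$\|R_{j+1}\|\le\varepsilon\rho_j\le\varepsilon d(\chi(s))\le\varepsilon d(s).$$
So $V_{j+1}=0$, and $R_{j+1}$ affects neither $r(u)$ nor $r(\Psi\hat u)$.

Next fix data of finite length and a deterministic method. We claim that only countably many $b$ lead to a query with $s=s^*$. Suppose that, for a given $b$, this first happens at query $k$. Each earlier answer depends on $b$ only through $\chi(s)$ and $\chi(\chi(s))$, and hence on finitely many digits. Any other $b'$ with those digits produces the same $k$th query, but has a different $s^*$. So the sequences $b$ with first hit at query $k$ form a discrete set, which proves the claim. For the same reason, off this countable set each query and output is locally constant in $b$, and hence measurable in $b$.

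Finally, if $s\ne s^*$ and $\varepsilon_j>0$ is given, then $x$ is blind to stage $j$ whenever $\rho_j$ is small enough and $f_j=e_i$ with $i$ large enough.

**Step 8. (c) implies (a).** Suppose that a method as in (c) exists and that $\mathcal K$ is not dominated. Write $\mathcal K=g(Z)$, where $Z$ is a complete separable metric space and $g$ is continuous. Remove from $Z$ all open sets with dominated image. Countably many of them cover their union, so the union has dominated image. We may therefore assume that $Z\neq\emptyset$, that $g(Z)\subset\mathcal K$, and that no nonempty open $O\subset Z$ has dominated image. Since rates are nonincreasing, each such $O$ satisfies
$$\kappa(O):=\inf_n\ \sup_{k\in g(O)}(k_n-1)>0.$$

Choose the digits of $b$ by fair coin tosses, independently of the seed of the method. We construct successively longer data in Version I, with mappings $S_{J,b}$, and nonempty open sets $O_J\subset Z$. They will satisfy two conditions: every rate in $g(O_J)$ obeys (2.7), and $\varepsilon_{J+1}<\kappa(O_J)$. Start with $O_0=Z$ and a small $\varepsilon_1$.

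Suppose that the data of length $J$ are chosen. By Steps 4–6, $S_{J,b}\in\mathcal S(L,\mathcal K)$ for every $b$. So the $E$-components of the outputs on $S_{J,b}$ converge almost surely to $t^J$. Choose $N_J$, larger than its predecessors, such that the following event has probability at least $1-2^{-J-3}$:

$(\mathrm P_J)$ On $S_{J,b}$, the $E$-component of $x_{N_J}$ is within $1/2$ of $t^J$.

By Step 7, almost surely none of the first $N_J$ queries has $s=s^*$. We can therefore choose nonrandom $\rho_{J+1}$ and $f_{J+1}$ such that the following event also has probability at least $1-2^{-J-3}$:

$(\mathrm Q_J)$ On $S_{J,b}$, the first $N_J$ queries are blind to stage $J+1$.

This determines $m_{J+1}$. Since $\varepsilon_{J+1}<\kappa(O_J)$, there is a nonempty open set $O_{J+1}$ such that $k_{m_{J+1}}>1+\varepsilon_{J+1}$ for all $k\in g(O_{J+1})$. We take it with closure in $O_J$ and diameter at most $2^{-J}$. Choose a positive $\varepsilon_{J+2}<\kappa(O_{J+1})$ satisfying (2.1). This completes the induction.

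The sets $O_J$ have a common point. Its image is a rate in $\mathcal K$ that satisfies (2.7) for every $j$. Thus the infinite data give mappings $S_{\infty,b}\in\mathcal S(L,\mathcal K)$.

With probability at least $1/2$, all the events $(\mathrm P_J)$ and $(\mathrm Q_J)$ occur. In that case, Step 7 shows that the first $N_J$ queries and answers are the same for all $S_{J',b}$ with finite $J'\ge J$. These queries are then blind to every stage after $J$. Hence the run on $S_{\infty,b}$ has the same output $x_{N_J}$.

The $E$-component of this output is within $1/2$ of $t^J$, while $\|t^J-t^{J+1}\|\ge\sqrt2$. So the $E$-components of the outputs on $S_{\infty,b}$ do not converge in norm. As $E=\mathbb R$, the outputs do not converge weakly. By Fubini's theorem, for some fixed $b$ this happens with probability at least $1/2$. This contradicts (c). □

**Remark 2.2.** Theorem 2.1 of [7] uses $\{k_n\}$ in its scheme. Part (ii) shows that for $L>\pi/2$ no change of scheme removes this dependence, and that exactly an eventual upper bound is needed. The summable rates are dominated, by $1+1/n$. The rates with $k_n\le1+2^{-n}$ for infinitely many $n$ are not. The conclusion resembles Bakushinskii's theorem [2] that an ill-posed linear problem cannot be regularized without knowledge of the noise level, although here all evaluations are exact.

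The implication from (a) to (b) is a routine variant of [7, 10, 14]. The method in (i) is an exhaustive search, whose purpose is to locate the threshold. It concerns $F(S)$ alone, without a variational inequality. We have not decided the case $L=\pi/2$.

## 3. Applications

We give two applications, with $C$ as in Theorem 2.1.

Particular iterations are known to converge weakly but not strongly; see Genel and Lindenstrauss [6] and, more recently, Bauschke and Tung [4]. Such failures can be repaired by changing the algorithm, as in the weak-to-strong principle of Bauschke and Combettes [3]. Our first application gives a class of mappings for which no repair exists.

**Theorem 3.1.** *Let $\mathcal U(L)$ be the class of uniformly $L$-Lipschitzian, asymptotically quasi-nonexpansive mappings $S:C\to C$ that have exactly one fixed point and for which $I-S$ is demiclosed at zero.*

(i) *For every $L\ge1$, some method converges weakly to the fixed point for all $S\in\mathcal U(L)$.*

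(ii) *If $L<\pi/2$, some method converges strongly to the fixed point for all $S\in\mathcal U(L)$.*

(iii) *If $L>\pi/2$, no deterministic or randomized method converges strongly to the fixed point, almost surely, for all $S\in\mathcal U(L)$.*

*Proof.* Let $\{v_j\}$ be dense in $C$, and let $x_n$ minimize $\|v-Sv\|$ over $v_1,\dots,v_n$. Then $x_n-Sx_n\to0$, so every weak cluster point is the unique fixed point. This proves (i). Part (ii) follows from Step 1, which uses only demiclosedness.

For (iii), use Version II. By Steps 4–6, its mappings belong to $\mathcal U(L)$. Suppose that a strongly convergent method exists, and apply Step 8 with $\mathcal K$ the set of all rates. On $S_{J,b}$, the $E$-components of the outputs converge in norm to $t^J=e_{J+1}$, as that step requires. We obtain $S_{\infty,b}\in\mathcal U(L)$ on which they fail to converge in norm with probability at least $1/2$. This is a contradiction. □

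The second application shows that the missing constants cannot be estimated during the iteration.

**Theorem 3.2.** *Let $L>\pi/2$ and $x_0\in C$. Consider either the modified Mann iteration $x_{n+1}=z_n$, or the hybrid iteration $x_{n+1}=P_{H_n\cap W_n}x_0$, where*
$$\begin{cases}z_n=\alpha_nx_n+(1-\alpha_n)S^{p_n}x_n,\\ H_n=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\\ W_n=\{v\in C:\langle v-x_n,x_0-x_n\rangle\le0\}.\end{cases}$$
*In the hybrid case put $x_{n+1}=x_0$ if $H_n\cap W_n=\emptyset$. Let $\alpha_n\in[0,1]$, $p_n\in\mathbb N$ and $\theta_n\ge0$ be selected by any deterministic rule that uses finitely many evaluations of $S$ per step. Then there is a semi-compact, uniformly $L$-Lipschitzian, asymptotically quasi-nonexpansive mapping $S:C\to C$ for which $\{x_n\}$ does not converge weakly to a fixed point.*

*Proof.* Each such iteration is a method. The set of all rates is Borel and is not dominated, so Theorem 2.1(ii) applies. □
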